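# THE CRITICAL SELECTION FREQUENCIES OF BOOTSTRAP VARIABLE SCREENING

Claude

*Autonomous unpublished manuscript*

*Abstract:* A variable screener is often refined by running it on bootstrap samples and keeping the covariates that it selects frequently. We determine in closed form how much this reduces false selections in the worst case. Suppose that one bootstrap run selects a covariate with probability $\theta\to0$. With sufficiently many runs on independent observations, the covariate survives with worst-case probability $\theta^{c+o(1)}$, where $c$ equals $1$, $3/2$, or $e/(e-1)$. The two jumps occur at the selection frequencies $1-e^{-1}=0.6321$ and $1-3e^{-2}+2e^{-3}=0.6936$. Locating the second requires Csóka's conjecture on the tails of weighted Bernoulli sums, which we prove for all success probabilities in $(0.632,2/3]$. We also obtain the exponent for a limited number of runs. For screeners that retain the active covariates and treat the inactive ones symmetrically, this gives the boundary for exact recovery in terms of the list size, the number of runs, and the frequency threshold.

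*Key words and phrases:* Bootstrap, Csóka's conjecture, stability selection, survival data, ultrahigh-dimensional covariates, weighted Bernoulli sums.

## 1. Introduction

In studies that relate gene expression to a censored survival time, screening produces a list of candidate genes, most of which are usually irrelevant. A common remedy is to repeat the screening on bootstrap samples and report the genes that keep appearing. The analyst must then choose the length of each list, the number of samples, and the frequency at which a gene is reported.

Let the data be $Z_i=(T_i\wedge C_i,\Delta_i,\boldsymbol X_i)$, for $i=1,\dots,n$, with $\boldsymbol X_i\in\mathbb R^p$. Let $\mathcal M_\star$ be the set of the $s$ active covariates. Fang and Xu (doi:10.5705/ss.202017.0373) rank the covariates of an accelerated failure time model by a censoring-weighted version of the projection estimator of Wang and Leng (2016). They then intersect the top $d$ covariates over $B$ bootstrap samples. Their Proposition 2 bounds the probability that an inactive covariate survives by $\{d/(p-s)\}^B$. It assumes that all inactive covariates are equally likely to be selected *given the data*. This excludes spurious associations in the observed sample, which the resamples inherit. They leave the choice of $B$ to cross-validation.

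Bootstrap selection frequencies were used for the Cox model by Sauerbrei and Schumacher (1992), and Bach (2008) studied bootstrap intersections for the lasso. For arbitrary selection methods, Meinshausen and Bühlmann (2010) and Shah and Samworth (2013) showed that voting over half-samples turns a selection probability $\theta$ into $O(\theta^2)$ at every threshold above $1/2$. Beinrucker, Dogan, and Blanchard (2016) extended this to smaller subsamples. These proofs use disjoint subsamples, and Shah and Samworth note that most of their arguments do not apply to the bootstrap. Overlapping subsets can be handled by the generalized Hölder inequality of Finner (1992), but that inequality does not identify the critical thresholds.

The thresholds are governed by an extremal problem. For independent Bernoulli$(q)$ variables $V_i$, let

$$\mathcal T_q(t)=\sup P\Big(\sum_i w_iV_i\ge t\Big),\tag{1.1}$$

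where the supremum is over finite vectors of nonnegative weights that sum to one. The same problem arises for distributed storage and fractional hypergraph matchings (Alon et al., 2012). Csóka (2015) conjectured that equal weights are optimal when $t\ge q$. Fokkink, Meester, and Pelekis (2023) verified this in several regions. For $q>2/3$, a single weight is optimal. That statement was conjectured by Milojević and Sudakov (2026) and proved in arXiv:2612.17934; see also Fan and Chen (2026). The bootstrap has $q=1-e^{-1}<2/3$, where a single weight is no longer optimal.

Our main contribution is to solve (1.1) for $0.632<q\le2/3$ and all $t\ge q$. We know of no earlier proof on an interval of $q$ below $2/3$ where a majority of three is the maximizer. From this solution we derive the explicit worst-case error exponent of the bootstrap, jointly in the threshold and the number of samples.

Section 2 describes the procedure. Section 3 states the extremal theorem and the error exponent, and Section 4 applies them to tuning. Section 5 discusses what remains open. All proofs are in the Supplementary Material.

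## 2. The Bootstrap Selection Method

A *screener* is a measurable, possibly randomized, map from $n$ observations to a subset of $\{1,\dots,p\}$. It may use the multiplicities of repeated observations and re-estimate censoring weights. We assume that $Z_1,\dots,Z_n$ are independent and identically distributed. No survival or censoring model is needed for the upper bounds.

Let $\mathcal M^{(1)},\dots,\mathcal M^{(B)}$ be the outputs on independently drawn bootstrap samples. For $\pi\in(0,1]$, define

$$\widehat\Pi_j=\frac1B\sum_{m=1}^BI\{j\in\mathcal M^{(m)}\},\qquad \widehat{\mathcal M}=\{j:\widehat\Pi_j\ge\pi\}.\tag{2.1}$$

Taking $\pi=1$ gives the intersection of Fang and Xu. Write $\theta_j=P(j\in\mathcal M^{(1)})$, where the probability is over both the data and the resampling.

The two critical frequencies are

$$\pi_1=1-e^{-1},\qquad \pi_2=3\pi_1^2-2\pi_1^3=1-3e^{-2}+2e^{-3}.$$

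The first is the limiting probability that a bootstrap sample contains a given observation. The second is the limiting probability that it contains at least two of three given observations.

## 3. The Worst-Case Error Properties

**Theorem 1.** *If $0.632<q\le2/3$, then*

$$\mathcal T_q(t)=\begin{cases}3q^2-2q^3,& q\le t\le 2/3,\\ q,&2/3<t\le1.\end{cases}$$

The two values are attained by three equal weights and by one weight, respectively. Together with the cited result for $q>2/3$, this establishes Csóka's conjecture for every $q>0.632$. The second case also follows from Frankl and Tokushige (2003), so the new part is the first.

For $\pi>a$, let

$$K(\pi,a)=\pi\log\frac\pi a+(1-\pi)\log\frac{1-\pi}{1-a},$$

and let $K(\pi,a)=0$ for $\pi\le a$. With the convention $\infty\cdot0=0$, put

$$c(\pi,b)=\min\Big\{1+bK(\pi,\pi_1),\ \ \frac32+bK(\pi,\pi_2),\ \ \frac e{e-1}\Big\}.\tag{3.1}$$

**Theorem 2.** *Fix $\pi\in(0,1]\setminus\{\pi_1,\pi_2\}$. Let $n\to\infty$, $\theta\to0$, and $B/\log(1/\theta)\to b\in[0,\infty]$.*

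*(i) Uniformly over all data distributions, screeners, and covariates with $\theta_j\le\theta$,*

$$P(\widehat\Pi_j\ge\pi)\le\theta_j\,\theta^{\,c(\pi,b)-1-o(1)}.$$

*(ii) If $\log B=o(n)$ and covariate $j$ has a known continuous distribution, then some screener has $\theta_j\le\theta$ and $P(\widehat\Pi_j\ge\pi)\ge\theta^{\,c(\pi,b)+o(1)}$.*

For $b=\infty$, the exponent is a staircase.

| Threshold | Exponent | Least favorable sample |
|---|---|---|
| $\pi<\pi_1$ | $1$ | One observation suffices for selection |
| $\pi_1<\pi<\pi_2$ | $3/2$ | Any two of three observations suffice |
| $\pi>\pi_2$ | $e/(e-1)$ | The whole sample is misleading |

*Remark 1:* With enough bootstrap samples, a threshold of 70% gives the same worst-case exponent as unanimity. A threshold of 69% does not, and a simple majority gives no improvement at all.

*Remark 2:* If the screener returns at most $d$ covariates, then $\sum_j\theta_j\le d$. Hence

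$$E\big|\widehat{\mathcal M}\cap\{j:\theta_j\le\theta\}\big|\le d\,\theta^{\,c(\pi,b)-1-o(1)}.\tag{3.2}$$

This is an asymptotic bootstrap counterpart of Theorem 1(i) of Shah and Samworth (2013). It needs no symmetry among the covariates.

## 4. Tuning the Selection Procedure

Let $n,p\to\infty$. We make three assumptions.

A1. For some $\alpha\in(0,1)$ and $b\in[0,\infty]$, we have $d=p^{\alpha+o(1)}$, $2s\le d\le n$, and $B/\log p\to b$.

A2. The screener returns at most $d$ covariates, and $\theta_j$ is the same for all $j\notin\mathcal M_\star$.

A3. With $\eta_n=P(\mathcal M_\star\not\subset\mathcal M^{(1)})$, we have $\eta_n\min\{B,(1-\pi)^{-1}\}\to0$.

Assumption A2 is unconditional. Its second part holds if the inactive covariates are exchangeable given the other variables and the screener is equivariant under relabeling. Assumption A3 is sure screening on a bootstrap sample. Define

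$$\gamma=\min\Big\{bK(\pi,\pi_1)-\alpha,\ \ bK(\pi,\pi_2)-\frac{3\alpha-1}2,\ \ \frac1e-\alpha\Big\}.$$

**Theorem 3.** *Fix $\pi\in(0,1]\setminus\{\pi_1,\pi_2\}$, and assume A1.*

*(i) If $\gamma>0$, then $P(\widehat{\mathcal M}=\mathcal M_\star)\to1$ for every screener satisfying A2 and A3.*

*(ii) Suppose that $\gamma<0$, $\log B=o(d)$, and $\boldsymbol X_i\sim N(0,\mathbf I_p)$, with the inactive covariates independent of all other variables. Any equivariant screener that satisfies A3 and returns at most $d/2$ covariates can be enlarged to a screener satisfying A2 and A3 for which $P(\widehat{\mathcal M}=\mathcal M_\star)\to0$.*

*Remark 3:* For the intersection, $\gamma>0$ is equivalent to $\alpha<1/e$ and $b>\alpha/\log(1/\pi_1)$. Thus the list must be shorter than about $p^{1/e}$, and the required number of samples is about $2.18\log d$. For thresholds between $\pi_1$ and $\pi_2$, the list must be shorter than about $p^{1/3}$.

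The screeners in part (ii) are artificial, but the barrier at $p^{1/e}$ also affects the projection method. Let $\widehat{\boldsymbol Y}$ be the censoring-weighted responses, computed once from the outcomes. Let $S$ be the set of distinct indices in a resample. The minimum-norm projection estimator on that resample is $\mathbf X_S^{\mathsf T}(\mathbf X_S\mathbf X_S^{\mathsf T})^{-1}\widehat{\boldsymbol Y}_S$.

**Proposition 1.** *Assume A1 with $\alpha>1/e$, and the design of Theorem 3(ii). Suppose that $n^2=o(p)$, $B=p^{o(1)}$, and $\max_i\widehat Y_i^2/\|\widehat{\boldsymbol Y}\|^2=O_P(n^{-3/4})$. Let the screener retain the $d$ largest absolute coefficients of the projection estimator. Then, with probability tending to one, some inactive covariate appears in all $B$ lists.*

## 5. Discussion

Under A1–A3, the tuning of bootstrap screening has an explicit answer. Any fixed threshold in $(\pi_2,1)$, together with a sufficiently large multiple of $\log p$ samples, gives exact recovery when $\alpha<1/e$. For such a threshold, additional samples do not endanger the active covariates.

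The statistical results concern worst-case exponents. They do not give finite-sample constants or cover the boundary cases, and a particular screener may do better. Sure screening is assumed and must be checked for the screener in use. We have not proved Csóka's conjecture for $q\le0.632$. The decomposition (S.1) below extends to larger majorities, but our estimates do not.

## Supplementary Material

### S1. Proof of Theorem 1

The main step is the following inequality.

**Proposition S1.** *Let $1/3\le r\le0.368$, and let $J_i$ be independent Bernoulli$(r)$ variables. For any finite nonnegative weights,*

$$P\Big\{\sum_iw_i(J_i-r)\ge0\Big\}\ge\mu:=3r^2-2r^3.$$

We condition on the largest weights and compare tails of the remainder, as Keller and Klein (2022) do for Rademacher sums. The comparisons use the third-order convex ordering (Denuit, Lefèvre, and Shaked, 1998) and the zero-bias identity (Goldstein and Reinert, 1997). Throughout this section, $q=1-r$.

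**Lemma S1.** *Let $r\le1/2$, and let $R=\sum w_i(J_i-r)$ have weights in $[0,1]$ and variance $\sigma^2>0$. Put $\widetilde R=-R$, $F(x)=P(R\ge x)$, and $G(y)=P(\widetilde R>y)$. Then:*

*(a) $E(\widetilde R-t)_+^2\le E(R-t)_+^2$ for all $t$.*

*(b) $\sigma^2F(x)\ge E\{R(R-z)_+\}$ whenever $z\ge x+q$.*

*(c) $\sigma^2G(y)\le E\{\widetilde R(\widetilde R-y+q)I(\widetilde R>y)\}$.*

*(d) $F(-\delta)\ge r/\{2(1-\delta)\}$ for $0\le\delta\le q$, and $G(\delta)\le q/(2\delta)$ for $0<\delta\le q$.*

*Proof.* The function $E(J_1-r-t)_+^2-E(r-J_1-t)_+^2$ is even in $t$. For $t\ge0$, it equals $r(q-t)_+^2-q(r-t)_+^2$. This is nonnegative because $(r-t)_+\le(r/q)(q-t)_+$. Changing the signs of the summands one at a time proves (a). In particular, $ER_+^2\ge\sigma^2/2\ge E\widetilde R_+^2$.

Let $R_i$ omit the $i$th summand, and let $U$ be an independent uniform variable on $[0,1]$. Conditioning on $R_i$ gives

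$$E\{R(R-z)_+\}=rq\sum_iw_i^2P\{R_i+w_i(U-r)>z\}.$$

The same identity holds for $\widetilde R$, with $-R_i+w_i(U-q)$ inside the probability. For all real $t$,

$$P(J_i\ge t)\ge\frac r{1-\delta}P(U-\delta>t),\qquad P(1-J_i>t)\le\frac q\delta P(U+\delta>t),$$

where $0\le\delta\le q$ in the first inequality and $0<\delta\le q$ in the second. Apply these conditionally on $R_i$, multiply by $rqw_i^2$, and sum, using $w_i\le1$. This gives

$$\sigma^2F(x)\ge\frac r{1-\delta}E\{R(R-x-\delta)_+\},\qquad \sigma^2G(y)\le\frac q\delta E\{\widetilde R(\widetilde R-y+\delta)_+\}.$$

Taking $x=-\delta$ and $y=\delta$ proves (d). Taking $\delta=q$ proves (b), since $E\{R(R-z)_+\}$ is nonincreasing in $z$.

For (c), let $g_{i0}\le g_{i1}$ be the conditional probabilities of $\widetilde R>y$ given $1-J_i=0$ and $1-J_i=1$. Then $G(y)=g_{i0}+q(g_{i1}-g_{i0})$, and

$$E\{\widetilde R(\widetilde R-y)_+\}\ge rq\sum_i w_i^2g_{i0},\qquad E\{\widetilde RI(\widetilde R>y)\}=rq\sum_i w_i(g_{i1}-g_{i0}).$$

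Combining these with $w_i^2\le w_i$ proves (c). $\square$

*Proof of Proposition S1.* We use induction on the number of positive weights, ordered as $w_1\ge w_2\ge\cdots$. With at most two, $J_1=1$ makes the sum nonnegative, and $r\ge\mu$.

Otherwise, scale so that $w_3=1$. Put $W=w_1+w_2+w_3\ge3$ and $R=\sum_{i\ge4}w_i(J_i-r)$. Let $P_0$ be the probability in the proposition, and define

$$\Gamma(u)=qF(rW-u)-rG(qW-u).$$

Pairing each outcome of $(J_1,J_2,J_3)$ with its complement gives

$$P_0-\mu=rq\sum_{i=1}^3\Gamma(w_i)+\{q^3F(rW)-r^3G(qW)\}.\tag{S.1}$$

If $R=0$, every term is nonnegative, so assume $\sigma^2>0$. Note that $q/r>1.717$.

*Step 1: two estimates.* Suppose that $u\ge0$ and $x=rW-u>0$. Put $y=qW-u$, and abbreviate $F=F(x)$ and $G=G(y)$. Introduce the values corresponding to $r=0.368$:

$$\kappa=0.632,\qquad \bar x=0.368W-u,\qquad c=0.264W.$$

Then $x\le\bar x$, $x+q\le\bar x+\kappa$, $y\ge\bar x+c$, and $y-q\ge\bar x+c-\kappa$.

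Let $H=E(R-\bar x)_+^2$ and $M=E(R-\bar x)_+$. Lemma S1(b) with $z=\bar x+\kappa$, and the Cauchy–Schwarz inequality, give

$$H\le(\sigma^2+\kappa\bar x)F+(\kappa-\bar x)M,\qquad M^2\le HF.\tag{S.2}$$

On the event $\mathcal E=\{\widetilde R>y\}$, the variable $D=\widetilde R-\bar x$ exceeds $c$. Lemma S1(c) and (a) give

$$\sigma^2G\le E\{(D+\bar x)(D-c+\kappa)I_{\mathcal E}\},\qquad c^2G\le E(D^2I_{\mathcal E})\le H.\tag{S.3}$$

*Step 2: the last term of (S.1), and the case $W\ge3.5$.* In the setting of Step 1, put $\nu=\kappa\max(\kappa,\bar x)$ and

$$h_1=\min\Big\{1,\frac{3\kappa+\bar x}{4\kappa}\Big\},\qquad h_2=\max\Big\{1,\frac{\bar x+c+\kappa}{2c},\frac{\kappa(\bar x+c)+\nu}{c^2}\Big\}.$$

From (S.2), $h_1H\le(\sigma^2+\nu)F$. When $\bar x<\kappa$, this uses $M\le\kappa F+H/(4\kappa)$. For $D\ge c$,

$$(D+\bar x)(D-c+\kappa)+\nu=(D-c)(D+\bar x+\kappa)+\kappa(\bar x+c)+\nu\le h_2(D^2-c^2)+h_2c^2.$$

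Thus (S.3) gives $(\sigma^2+\nu)G\le h_2H$, and therefore $G\le(h_2/h_1)F$.

For $u=0$, we have $h_1=1$ and $h_2\le3.03<(q/r)^3$. Hence the last term of (S.1) is nonnegative for every $W\ge3$.

Now let $u\ge1$ and $W\ge3.5$. Then $c\ge0.924$ and $\bar x\le1.4c-1$, so the second entry of $h_2$ is at most $1.2$.

- If $\bar x\ge\kappa$, then $h_1=1$. The third entry of $h_2$ is at most $\kappa(3.8c-2)/c^2\le3.8^2\kappa/8<1.2$.
- If $\bar x<\kappa$, the third entry is at most $1.152+0.741\bar x$. Hence $h_2\le1.2+0.741\bar x\le1.287+0.679\bar x\le1.717h_1$.

Consequently,

$$\Gamma(u)\ge0\quad\text{if }u\ge1,\ \ rW-u>0,\ \ W\ge3.5.\tag{S.4}$$

*Step 3: the case $W<3.5$.* Suppose that $u\ge1$, $x>0$, and $\Gamma(u)<0$. We claim that

$$0.42(W/3)^2<\sigma^2<1.\tag{S.5}$$

Here $\bar x\le0.368W-1\le c-\kappa$ and $\bar x<\kappa$. For $D\ge c$,

$$D^2-(D+\bar x)(D-c+\kappa)\ge c(c-\kappa)-\kappa\bar x\ge0,$$

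and $c(c-\kappa)>0.126$. By (S.3),

$$H\ge\{\sigma^2+c(c-\kappa)-\kappa\bar x\}G.\tag{S.6}$$

Since $G>1.717F$, we have $H>0$, and so $F>0$ by (S.2). Put $\ell=(H/F)^{1/2}$. Then $H/G<0.583\ell^2$, and $\ell>\sqrt{1.717}\,c>1.0375\,W/3$. By (S.2),

$$\sigma^2\ge(\ell+\bar x)(\ell-\kappa)>1.0375\times0.4055\,(W/3)^2,$$

which proves the lower bound.

If $\ell\ge1.3$, then $\ell>2\kappa$, and hence $\sigma^2\ge\ell^2-\kappa\ell+\kappa\bar x$. Together with (S.6), this implies $0.417\ell^2-0.632\ell+0.126<0$, which is false for $\ell\ge1.3$. Therefore $\ell<1.3$, and (S.6) gives $\sigma^2<0.583\ell^2<1$.

*Step 4: the case $x\le0$.* Let $u=w_i$ with $i\le3$, and suppose that $x=rW-u\le0$. We show that $\Gamma(u)\ge0$. Put $y=qW-u$ and $\lambda=q-r$. Then

$$qy-rx=\lambda(W-u)\ge2\lambda.$$

First let $y\ge0$, and suppose that $qF(x)<rG(y)$. The induction hypothesis gives $F(x)\ge\mu$ and $G(y)\le1-\mu$. Hence

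$$G(y)>qr(3-2r)>1/2,\qquad F(x)<(r/q)(1-\mu)<1/2.$$

Lemma S1(d) with $\delta=q$ now shows that $y<q$ and $x>-q$. Applying it again,

$$y\le\frac q{2G(y)}<\frac r{2F(x)}\le\min\Big\{1+x,\frac r{2\mu}\Big\}.$$

It follows that $2\lambda\le qy-rx<\lambda y+r<\lambda r/(2\mu)+r$. This rearranges to $20r^3-38r^2+14r-1<0$. However, that cubic decreases on $[1/3,0.368]$ and exceeds $0.002$ at $0.368$, a contradiction.

Next let $y<0$, and put $u'=W-u\ge2$. Then $-y=rW-u'>0$ and $-x=qW-u'$. In particular $W>5$, so (S.4) applied to $u'$ gives $F(-y)\ge(r/q)G(-x)$. Also $-x>\lambda W>q$, so $G(-x)\le1/2$. Therefore

$$\Gamma(u)=\lambda-qG(-x)+rF(-y)\ge\lambda-(\lambda/q)G(-x)\ge0.$$

*Step 5: three nearly equal weights.* By Steps 2–4, every term of (S.1) is nonnegative unless $W<3.5$ and (S.5) holds. In that case, rescale so that $W=3$. Then

$$6/7<w_3\le1\le w_1<9/7,\qquad 0.42<\sigma^2<1.$$

Equation (S.1) reads $P_0-\mu=3r^2qE\psi(R)$, where

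$$\psi(z)=\frac q{3r}\sum_{i=1}^3I(z\ge3r-w_i)-\frac13\sum_{i=1}^3I(z<w_i-3q)+\frac{q^2}{3r^2}I(z\ge3r)-\frac r{3q}I(z<-3q).$$

Each term is nonincreasing in $r$, so we may bound $\psi$ below by its value at $r=0.368$. Put $v=z-0.104$. The four types of indicator then become $I(v\ge1-w_i)$, $I(v<w_i-2)$, $I(v\ge1)$, and $I(v<-2)$.

At least one indicator of the first type equals one for $v\ge0$, and all three do for $v\ge1/7$. At most two of the second type equal one for $v\ge-1$, and none does for $v\ge-5/7$. Thus $\psi$ has the following lower bounds.

| Range of $v$ | $v<-2$ | $[-2,-1)$ | $[-1,0)$ | $[0,1)$ | $v\ge1$ |
|---|---|---|---|---|---|
| Lower bound | $-1.2$ | $-1$ | $v$ | $1.717v$ | $2.7$ |

We check that all five bounds dominate the quartic

$$\phi(v)=1.3585v+0.3585v^2+0.104(v-v^3)(v+0.416).$$

Put $\chi(v)=0.3585+0.104(1-v)(v+0.416)$.

- On $[0,1]$, $\phi(v)-1.717v=v(1-v)\{0.104(1+v)(v+0.416)-0.3585\}\le0$.
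- On $[-1,0]$, $\chi>0$, so $\phi(v)-v=v(1+v)\chi(v)\le0$.
- On $[-2,-1]$, $\chi\le0.3585$, so $\phi(v)+1=(1+v)\{1+v\chi(v)\}\le0$.
- For $v\le-2$, $\chi<0$, and the same factorization gives $\phi(v)\le-2$.
- On $[1,\infty)$, $\phi$ is concave, $\phi(1.86)<2.685$, and $-0.004<\phi'(1.86)<0$. Hence $\phi<2.7$.

With $h=0.104$, we have $\phi(v)=1.401764v+0.4625v^2-h(v^4+4hv^3)$. For $v=R-h$,

$$E(v^4+4hv^3)=ER^4-6h^2\sigma^2-3h^4.$$

Moreover, $ER^4=3\sigma^4+rq(1-6rq)\sum_{i\ge4}w_i^4\le3\sigma^4$. Therefore

$$E\psi(R)\ge E\phi(R-h)\ge-0.1408+0.469\sigma^2-0.312\sigma^4.$$

The right side is concave in $\sigma^2$. It exceeds $0.001$ at both $\sigma^2=0.42$ and $\sigma^2=1$. Hence $P_0>\mu$, which completes the induction. $\square$

*Proof of Theorem 1.* The lower bounds are attained as stated after the theorem. Let $r=1-q\in[1/3,0.368)$, and let the weights sum to one. Apply Proposition S1 with parameter $r'>r$, and let $r'\downarrow r$. The probability of a fixed set of outcomes is continuous in $r'$, so $P(\sum w_iJ_i>r)\ge\mu$. Taking $J_i=1-V_i$ gives $\mathcal T_q(q)\le1-\mu=3q^2-2q^3$. The first case follows because $\mathcal T_q$ is nonincreasing.

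For $t>2/3$, we use the standard circle argument. Place the indices independently and uniformly on a circle of length one. Call $u$ *light* if the arc $[u,u+r)$ carries weight less than $1/3$. Three such light arcs cannot cover the circle.

Suppose that a light point exists, and take it as the origin. For $u\in[0,r)$, the arcs starting at $u$, $u+r$, and $\min(u+2r,1)$ cover the circle. Thus one of the points $u,u+r,u+2r$ lying in $[0,1)$ is not light. The points that are not light therefore have measure at least $r$. Taking expectations gives $P(\sum w_iJ_i<1/3)\le q$. $\square$

### S2. Proof of Theorem 2

Fix $j$. Put $f=I\{j\in\mathcal M^{(1)}\}$ and $\Pi=E(f\mid Z_1,\dots,Z_n)$. Let $S$ be the set of distinct resampled indices, and write $w(S)=\sum_{i\in S}w_i$ and $[n]=\{1,\dots,n\}$.

The next lemma reduces the problem to (1.1). Its change of measure is a pointwise form of the chain-rule argument behind the inequalities of Shearer and Finner. Related factorizations appear in Carbery, Hänninen, and Valdimarsson (2023).

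**Lemma S2.** *Fix $t\in(0,1]$, $0<c<1/t$, and $a>\mathcal T_{\pi_1}(t)$. There exist $n_0$ and $\theta_0>0$, depending only on these constants, such that $P(\Pi\ge a)\le\theta_j^c$ whenever $n\ge n_0$ and $\theta_j\le\theta_0$.*

*Proof.* Otherwise, there is a sequence of examples with $n\to\infty$, $\Lambda=\log(1/\theta_j)\to\infty$, and $L=-\log P(A)<c\Lambda$, where $A=\{\Pi\ge a\}$. Let $Q$ be the law conditioned on $A$. Under $Q$, the resampling remains independent of the data, and $Q(f=1)\ge a$.

Let $\mathcal F_i=\sigma(Z_1,\dots,Z_i)$, and put

$$h_i=\frac{P(A\mid\mathcal F_i)}{P(A\mid\mathcal F_{i-1})},\qquad \ell_i=\log h_i,$$

with $h_i=1$ if the denominator vanishes. Then $dQ/dP=\prod_ih_i$, and $\ell([n])=L$ almost surely under $Q$.

Given the resampling and any auxiliary randomization, $f$ depends only on $(Z_i)_{i\in S}$. Integrating out the other observations in decreasing order of their indices yields

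$$E_Q\{fe^{-\ell(S)}\}\le E\Big(f\prod_{i\notin S}h_i\Big)=\theta_j.$$

With $y=\Lambda^{2/3}$, Markov's inequality gives

$$Q\{\ell(S)>\Lambda-y\}\ge a-e^{-y}.\tag{S.7}$$

We next replace $\ell_i$ by nonnegative weights. Put $v_i=\min(\ell_i,2)$ and $m_i=E_Q(v_i\mid\mathcal F_{i-1})$. The function $\varphi(h)=h\min(\log h,2)-h+1$ is positive except at $h=1$. Comparing limits at $0$, $1$, and $\infty$ shows that $h\{\min(\log h,2)\}^2\le C\varphi(h)$ for an absolute constant $C$. Hence

$$m_i=E\{\varphi(h_i)\mid\mathcal F_{i-1}\}\ge0,\qquad E_Q(v_i^2\mid\mathcal F_{i-1})\le Cm_i.$$

Also, $\sum_iE_Qm_i\le\sum_iE_Q\ell_i=L$.

Define $w_i=(\ell_i-2)_++m_i\ge0$. The variables $\ell_i-w_i=v_i-m_i$ are martingale differences under $Q$. Thus $E_Q\{\ell(S_0)-w(S_0)\}^2\le CL$ for every fixed $S_0\subset[n]$. By Chebyshev's inequality and (S.7), with $Q$-probability at least $a-o(1)$,

$$w(S)\ge\Lambda-2y,\qquad w([n])\le c\Lambda+y.$$

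Finally, let $S'$ consist of the indices seen in the first $N$ draws of the same resampling sequence, where $N$ is an independent Poisson$(n)$ variable. Each index belongs to $S'$ independently with probability $\pi_1$. Moreover, $P(i\in S\triangle S')\le E|N-n|/n\le n^{-1/2}$.

The weights depend only on the data, so $|w(S)-w(S')|\le n^{-1/4}w([n])$ with probability $1-o(1)$. Since $1/c>t$, we obtain $w(S')\ge t\,w([n])>0$ with probability at least $a-o(1)$. This contradicts $a>\mathcal T_{\pi_1}(t)$. $\square$

*Proof of Theorem 2(i).* Fix a small $\epsilon>0$, and put $a_k=\pi_k+\epsilon$ for $k=1,2$. Theorem 1 and Lemma S2 give, eventually,

$$P(\Pi\ge a_1)\le\theta_j^{3/2-\epsilon},\qquad P(\Pi\ge a_2)\le\theta_j^{1/\pi_1-\epsilon}.$$

Given the data, $B\widehat\Pi_j$ is $\mathrm{Bin}(B,\Pi)$. For $x\le a$ and $k=\lceil\pi B\rceil$,

$$P\{\mathrm{Bin}(B,x)\ge k\}\le\frac{Bx}kP\{\mathrm{Bin}(B-1,a)\ge k-1\}\le\frac x{\pi a}e^{-BK(\pi,a)}.$$

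Splitting at $\Pi=a_1$ and $\Pi=a_2$, and using Chernoff's bound on the middle range, gives

$$P(\widehat\Pi_j\ge\pi)\le\frac{\theta_j}{\pi a_1}e^{-BK(\pi,a_1)}+\theta_j^{3/2-\epsilon}e^{-BK(\pi,a_2)}+\theta_j^{1/\pi_1-\epsilon}.$$

Use $\theta_j\le\theta$, and let $\epsilon\downarrow0$. $\square$

*Proof of Theorem 2(ii).* Transform the values of covariate $j$ to independent uniform variables $U_1,\dots,U_n$. Consider three selection rules:

1. Select if $U_i\le\theta/n$ for some $i\in S$.
2. Select if $U_i\le\sqrt\theta/n$ for at least two distinct $i\in S$.
3. Select if $\max_{i\in S}U_i\le\theta^{1/|S|}$.

Given the resampling, each rule selects with probability at most $\theta$.

For Rule 1, exactly one observation falls below the cutoff with probability of order $\theta$, and then $\Pi=\pi_1+o(1)$. For Rule 2, exactly three do so with probability of order $\theta^{3/2}$, and then $\Pi=\pi_2+o(1)$.

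If $b<\infty$, Stirling's formula shows that the conditional probability of $\widehat\Pi_j\ge\pi$ is $\theta^{bK(\pi,\pi_k)+o(1)}$ for Rule $k$. If $b=\infty$, only the case $\pi<\pi_k$ matters, and that probability tends to one. This gives the first two terms of (3.1).

By the bounded differences inequality and $\log B=o(n)$, all resamples satisfy $|S|\ge(\pi_1-\epsilon)n$ with probability tending to one. Independently, the event

$$\max_{i\le n}U_i\le\theta^{1/\{(\pi_1-\epsilon)n\}}\tag{S.8}$$

has probability $\theta^{1/(\pi_1-\epsilon)}$. When both occur, Rule 3 selects on every resample. Letting $\epsilon\downarrow0$ gives the third term. $\square$

### S3. Proof of Theorem 3

(i) Assumption A2 gives $\theta_j\le d/(p-s)=p^{\alpha-1+o(1)}$ for inactive $j$. By (3.2), the expected number of false selections is at most

$$p^{\,1-(1-\alpha)c\{\pi,\,b/(1-\alpha)\}+o(1)}.$$

This tends to zero when $\gamma>0$.

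An active covariate can be lost only if the fraction of lists that fail to contain $\mathcal M_\star$ exceeds $1-\pi$. By Markov's inequality and the union bound, this has probability at most $\eta_n\min\{B,(1-\pi)^{-1}\}$, which tends to zero by A3.

(ii) Put $\theta=d/(4p)$. Choose the rule from S2 that corresponds to a negative entry of $\gamma$, and apply it to every covariate. Append the flagged covariates to the original list if there are at most $d/2$ of them. Otherwise, append none. The enlarged screener satisfies A2 and A3.

Given a resample, the number flagged is stochastically at most $\mathrm{Bin}(p,\theta)$. Hence, with probability at least $1-Be^{-d/12}\to1$, the limit $d/2$ is never exceeded.

For Rule 3, we have $\alpha>1/e$. The inactive columns satisfy (S.8) independently, and $p\theta^{1/(\pi_1-\epsilon)}\to\infty$ for small $\epsilon$. Thus, with probability tending to one, an inactive covariate is selected on every resample.

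For Rule 1 or 2, put $k=1$ or $k=3$, respectively. Let $N$ count the inactive columns that have exactly $k$ values below the cutoff and are flagged in at least $\pi B$ resamples. Let $\zeta$ be the conditional probability of the second requirement given the first. The estimates in S2 and the negativity of the chosen entry of $\gamma$ imply

$$EN\to\infty,\qquad n\zeta\ge d\zeta\to\infty.$$

For the second limit under Rule 2, note that $bK(\pi,\pi_2)<(3\alpha-1)/2<\alpha$.

For two such columns, the two sets of $k$ observations overlap with probability at most $9/n$. If they are disjoint, the two flagging events are increasing functions of disjoint sets of multinomial counts. They are therefore nonpositively correlated, by negative association (Joag-Dev and Proschan, 1983). It follows that

$$\frac{\mathrm{Var}(N)}{(EN)^2}\le\frac1{EN}+\frac9{n\zeta}\to0.$$

Hence $P(N\ge1)\to1$. $\square$

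### S4. Proof of Proposition 1

We have $\|p^{-1}\mathbf X\mathbf X^{\mathsf T}-\mathbf I_n\|=O_P(\sqrt{n/p})$ (Vershynin, 2010, Corollary 5.35). The same bound holds for all principal submatrices, and all columns have norm $O_P(\sqrt n)$. Since $n^2=o(p)$, uniformly in $j$ and $m$,

$$\frac{p\widehat\beta_j^{(m)}}{\|\widehat{\boldsymbol Y}\|}=W_{jm}+o_P(1),\qquad W_{jm}=\sum_{i\in S_m}\frac{X_{ij}\widehat Y_i}{\|\widehat{\boldsymbol Y}\|}.$$

Condition on $\widehat{\boldsymbol Y}$ and the resampling. For inactive $j$, $W_{jm}\sim N(0,\rho_m)$, where $\rho_m=\|\widehat{\boldsymbol Y}_{S_m}\|^2/\|\widehat{\boldsymbol Y}\|^2$. The bounded differences inequality and the assumption on $\widehat{\boldsymbol Y}$ give $\max_m|\rho_m-\pi_1|=o_P(1)$.

Let $W_j$ be the corresponding sum over all observations, and let $j^*$ maximize $W_j$ over the inactive covariates. Then $W_{j^*}=\{1+o_P(1)\}\sqrt{2\log p}$. The residuals $W_{jm}-\rho_mW_j$ are centered normal variables with variance at most one, and they are independent of all the $W_j$. Since $B=p^{o(1)}$,

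$$\min_mW_{j^*m}=\{\pi_1+o_P(1)\}\sqrt{2\log p}.$$

Fix $\alpha'\in(1/e,\alpha)$, and put $\tau=\{2\pi_1(1-\alpha')\log p\}^{1/2}$. In each resample, the conditional expected number of inactive covariates with $|W_{jm}|>\tau$ is at most $p^{\alpha'+o(1)}$. By Markov's inequality and a union bound, this number is below $d/2$ in all resamples, with probability tending to one.

Because $\pi_1>1-\alpha'$, the score of $j^*$ exceeds $\tau$ by a positive multiple of $\sqrt{\log p}$. Thus fewer than $s+d/2\le d$ covariates outrank $j^*$ in any resample. $\square$

## References

Alon, N., Frankl, P., Huang, H., Rödl, V., Ruciński, A. and Sudakov, B. (2012). Large matchings in uniform hypergraphs and the conjectures of Erdős and Samuels. *J. Combin. Theory Ser. A* **119**, 1200–1215.

arXiv:2612.17934 (2026). A sharp bound for weighted Bernoulli sums at their means.

Bach, F. (2008). Bolasso: model consistent lasso estimation through the bootstrap. *Proceedings of the 25th International Conference on Machine Learning*, 33–40.

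Beinrucker, A., Dogan, Ü. and Blanchard, G. (2016). Extensions of stability selection using subsamples of observations and covariates. *Statistics and Computing* **26**, 1059–1077.

Carbery, A., Hänninen, T. S. and Valdimarsson, S. I. (2023). Multilinear duality and factorisation for Brascamp–Lieb-type inequalities. *J. Eur. Math. Soc.* **25**.

Csóka, E. (2015). Limit theory of discrete mathematics problems. arXiv:1505.06984.

Denuit, M., Lefèvre, C. and Shaked, M. (1998). The s-convex orders among real random variables, with applications. *Math. Inequal. Appl.* **1**, 585–613.

Fan, L. and Chen, Y. (2026). A proof of the Manickam–Miklós–Singhi conjecture. arXiv:2611.41040.

Fang, Y. and Xu, J. Joint variable screening in accelerated failure time models. *Statistica Sinica*, doi:10.5705/ss.202017.0373.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* **20**, 1893–1901.

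Fokkink, R., Meester, L. and Pelekis, C. (2023). Optimizing stakes in simultaneous bets. *ALEA* **20**.

Frankl, P. and Tokushige, N. (2003). Weighted multiply intersecting families. *Studia Sci. Math. Hungar.* **40**, 287–291.

Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* **7**, 935–952.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* **11**, 286–295.

Keller, N. and Klein, O. (2022). Proof of Tomaszewski's conjecture on randomly signed sums. *Adv. Math.* **407**, 108558.

Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Statist. Soc. B* **72**, 417–473.

Milojević, A. and Sudakov, B. (2026). On the probability a weighted Bernoulli sum exceeds its mean. arXiv:2606.30287.

Sauerbrei, W. and Schumacher, M. (1992). A bootstrap resampling procedure for model building: application to the Cox regression model. *Statistics in Medicine* **11**, 2093–2109.

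Shah, R. D. and Samworth, R. J. (2013). Variable selection with error control: another look at stability selection. *J. R. Statist. Soc. B* **75**, 55–80.

Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

Wang, X. and Leng, C. (2016). High dimensional ordinary least squares projection for screening variables. *J. R. Statist. Soc. B* **78**, 589–611.
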